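# Minimax Max-Norm Guarantees for High-Dimensional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can every coordinate of the minimizer of a strongly convex objective be learned from $n$ samples in dimension $d$? Existing max-norm guarantees for stochastic gradient descent (SGD) rest on a form of diagonal dominance and, for dense linear regression, require $n\gg d$. We remove both restrictions and determine the minimax rate. Let $\kappa$ be the ratio of the max-norm Lipschitz constant of the population gradient to the classical strong convexity modulus. For $\kappa<2$, the max-norm rate is $\sqrt{\log(d)/n}$. For $\kappa>2$, it is
$$
\frac{d^{(1-\theta)/2}}{\sqrt n}\quad (d\le n),\qquad \Big(\frac{\log(ed/n)}{n}\Big)^{\theta/2}\quad (d\ge n),
$$
where $\theta\in(0,1)$ solves $\max_{y>0}\sinh(\theta y)/\cosh y=(\kappa-1)^{-1/2}$. We also find the rate in every $\ell^s$-norm, $s\ge2$, up to constants. No sparsity is assumed. The rates are attained by a one-pass method with constant learning rate and $O(d)$ memory, and the exponent $\theta$ cannot be improved even in Gaussian linear regression. The main tool is a sharp inequality between classical and $\ell^s$ strong convexity, together with an endpoint estimate at the index where the latter breaks down.

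## 1 Introduction

Consider the problem of estimating
$$
\beta^*=\arg\min_{\beta\in\mathbb R^d}G(\beta),\qquad G(\beta)=\mathbb E_{\xi\sim\Pi}\,g(\beta,\xi),
$$
from i.i.d. samples $\xi_1,\dots,\xi_n$. When $d\gg n$ and $\beta^*$ is dense, the Euclidean error cannot be made small. One may still hope to recover each coordinate accurately, which makes the max-norm a natural loss for overparameterized models.

Li, Lou, Schmidt-Hieber and Wu (2025) developed a moment and concentration theory for constant learning-rate SGD in $\ell^s$-norms. They reach the max-norm by taking $s\approx\log d$. Their central hypothesis is $\ell^s$ strong convexity,
$$
\big\langle(\beta-\beta')^{\langle s-1\rangle},\nabla G(\beta)-\nabla G(\beta')\big\rangle\ge\mu|\beta-\beta'|_s^s, \tag{1}
$$
where $x^{\langle s-1\rangle}$ has entries $x_j|x_j|^{s-2}$. For quadratic objectives and large $s$, this approaches diagonal dominance of the Hessian.

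Their work raises three questions. First, they note that no relation between (1) and classical strong convexity is apparent. Is there one? Second, their learning rate for linear regression is at most of order $1/(d^2\log d)$, so more than $d^2$ samples are needed to forget the initialization. Can a streaming method succeed with $d\gg n$? Third, what max-norm accuracy is possible when (1) fails?

We answer all three. The answers are governed by one critical index $s_*=2/(1-\theta)$, which depends only on the condition number $\kappa$. Below $s_*$, condition (1) holds automatically, and the problem is as easy as estimating a Gaussian mean. Above $s_*$, the minimax error stops improving with $s$. In particular, **estimation in the max-norm is exactly as hard as Gaussian mean estimation in the $\ell^{s_*}$-norm.**

### 1.1 Our Contributions

**(1) The Critical Index.** We compute the best modulus in (1) that follows from classical strong convexity and max-norm smoothness. It is positive exactly when $s<s_*$. At $s=s_*$ we prove a dimension-free weak-type bound for inverse Hessians *(Section 2)*.

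**(2) Minimax Rates in Every Dimension.** For $\kappa\neq2$ and $n\gtrsim\log d$, we determine the minimax $\ell^s$ error up to constants for all $s\in[2,\infty]$. This includes a logarithmic factor that appears only at $s=s_*$. The upper bounds use a thresholded version of SGD. The lower bounds hold for all estimators, even those that know $g$ and store the data *(Sections 3 and 4.1)*.

**(3) Dense Regression and Sparse Estimation.** For Gaussian linear regression with dense coefficients and $d\ge n^3$, the minimax max-norm rate is $(\log(d)/n)^{\theta/2}$. For general objectives with a $p$-sparse minimizer, it is $p^{1/s_*}\sqrt{\log(d)/n}$, with no incoherence condition *(Sections 4.2 and 4.3)*.

### 1.2 Related Works

*Coordinatewise Guarantees.* The closest work is Li et al. (2025). Wainwright (2019) gives max-norm bounds for stochastic approximation with an operator that contracts in that norm. Agrawalla et al. (2025) treat linear functionals of least-squares SGD for $n\gtrsim d^{1+\delta}$. Lin et al. (2024) treat smooth Z-estimators for $n\gtrsim d^{3/2}$. For sparse targets, max-norm bounds have been proved under mutual coherence (Lounici, 2008a,b) or in terms of cone invertibility factors (Ye and Zhang, 2010).

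*Dense High-Dimensional Models.* Our benchmark is the minimax rate for a Gaussian mean in a Euclidean ball (Donoho and Johnstone, 1994). Bradic et al. (2022) showed that one coefficient of a dense linear model can be estimated when the corresponding row of the precision matrix is sparse. Bradic et al. (2019) study approximately sparse rows. Those results concern offline estimation and postulate the structure of the inverse Hessian. Here that structure is derived from $\kappa$, and the objective need not be quadratic. Our lower bounds use two known devices: a hidden random support (Cai and Guo, 2017; Bradic et al., 2022) and bumps with random signs (Nemirovski, 2000; Koltchinskii and Zhilova, 2021).

*From $\ell^2$ to $\ell^s$.* Section 2 is a matrix analogue of the estimate of Meyers (1963) for elliptic equations, whose sharp planar exponent follows from Astala (1994). Reduction to a two-point inequality is the method behind the Stroock–Varopoulos inequality (Varopoulos, 1985), although our matrices have arbitrary signs. It is known that bounded row and column sums do not pass to the $\ell^2$-inverse (Tessera, 2011). We quantify this failure exactly for positive definite matrices. The constant $\gamma$ below also appears in work on the numerical index of $L^p$ (Martín et al., 2011).

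*Algorithms.* Our method uses the recursive gradient estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Thresholding the gradient goes back at least to Friedman and Popescu (2004), and is related to dual space preconditioning (Maddison et al., 2021).

### 1.3 Notation

We write $|x|_s$ for the $\ell^s$-norm and $x_{(1)}\ge x_{(2)}\ge\cdots$ for the absolute values of the entries of $x$ in decreasing order. The indicator vector of a set $A$ is $1_A$. For a random variable, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. For a matrix, $\|H\|_\infty$ is the largest absolute row sum. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\kappa$, $s$ and the noise level $\sigma$. They never depend on $n$, $d$ or the sparsity.

## 2 From Classical to $\ell^s$ Strong Convexity

We normalize the strong convexity modulus and the bound on $|\beta^*|_2$ to one.

**Assumption 1** (Classical Strong Convexity). *The function $G$ is differentiable, $|\beta^*|_2\le1$, and for all $\beta,\beta'$,*
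$$\langle\beta-\beta',\nabla G(\beta)-\nabla G(\beta')\rangle\ge|\beta-\beta'|_2^2 .$$

**Assumption 2** (Lipschitz Continuity in the Max-Norm). *For some $\kappa\ge1$ and all $\beta,\beta'$,*
$$|\nabla G(\beta)-\nabla G(\beta')|_\infty\le\kappa|\beta-\beta'|_\infty .$$

Assumption 2 concerns only the population gradient. In isotropic linear regression it holds with $\kappa=1$, whereas the sample gradients have Lipschitz constants of order at least $d$. The corresponding class of Hessians is
$$
\mathcal H_\kappa=\{H=H^\top:\ H\succeq I,\ \|H\|_\infty\le\kappa\}.
$$

Define
$$
\gamma(t)=\sup_{y>0}\frac{\sinh(ty)}{\cosh y},\qquad 0\le t\le1 .
$$
This function is convex, continuous and strictly increasing, with $\gamma(0)=0$ and $\gamma(1)=1$. For $\kappa>2$, define $\theta\in(0,1)$ and $s_*\in(2,\infty)$ by
$$
(\kappa-1)\gamma(\theta)^2=1,\qquad s_*=\frac{2}{1-\theta}. \tag{2}
$$
For example, $\gamma(1/2)^2=1/8$, so $\kappa=9$ gives $\theta=1/2$ and $s_*=4$. As $\kappa\to\infty$, we have $\theta\sqrt\kappa\to1/\max_y(y/\cosh y)\approx1.509$.

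**Theorem 1** (Sharp modulus). *For $\kappa\ge1$ and $2\le s<\infty$,*
$$
\inf_{d\ge1}\ \inf_{H\in\mathcal H_\kappa}\ \inf_{x\ne0}\ \frac{\langle x^{\langle s-1\rangle},Hx\rangle}{|x|_s^s}=\mu_s:=1-(\kappa-1)\,\gamma(1-2/s)^2 .
$$
*Hence Assumptions 1 and 2 imply (1) with $\mu=\mu_s$. For $\kappa>2$, this modulus is positive exactly when $s<s_*$.*

Conversely, for a $C^2$ objective, (1) implies classical strong convexity with the same modulus, as one sees by testing it along eigenvectors of the Hessian.

The modulus vanishes at $s_*$, but a weaker estimate survives there. It is what allows our upper and lower bounds to match up to constants.

**Theorem 2** (Endpoint estimate). *Let $\kappa>2$ and $H\in\mathcal H_\kappa$. For every $x$ and $v=Hx$,*
$$
\max_j\ j^{1/s_*}x_{(j)}\le 2^{s_*}\kappa\sum_j j^{1/s_*-1}v_{(j)} . \tag{3}
$$
*In particular,*
$$
|x|_\infty\le C\,|v|_\infty^{\theta}\,|v|_2^{1-\theta}. \tag{4}
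$$
*No inequality of the form (4) with a dimension-free constant holds for an exponent larger than $\theta$.*

## 3 SGD with Thresholded Gradients

Let $\zeta(\beta,\xi)=\nabla g(\beta,\xi)-\nabla G(\beta)$ denote the gradient noise.

**Assumption 3** (Coordinatewise Noise). *The noise is centered. For some $\sigma\ge1$ and all $j$, $q\ge1$ and $\beta,\beta'$,*
$$
\|\zeta_j(\beta^*,\xi)\|_q\le\sigma q,\qquad \|\zeta_j(\beta,\xi)-\zeta_j(\beta',\xi)\|_q\le\sigma q\,|\beta-\beta'|_2 .
$$

The Euclidean distance on the right is needed to cover regression with dense covariates. It is also the obstacle for ordinary SGD. Noise enters all $d$ coordinates and inflates the Euclidean error, which in turn inflates the noise. We avoid this by discarding the part of the gradient estimate that noise could explain.

Fix an index $r\in[2,\infty]$ and a threshold $\lambda>0$. Set
$$
\alpha=\frac1\kappa,\qquad\rho=e^{-1/\kappa},\qquad n_k=\Big\lfloor\frac{n\rho^{k/2}}{4\kappa}\Big\rfloor,\qquad\lambda_k=\lambda\big(1-\rho^{(k+1)/4}\big).
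$$
Let $T$ be the last index with $n_T\ge1$. Since $\sum_kn_k\le n$, the stream can be cut into batches of sizes $n_0,\dots,n_T$. Write $\bar g_k(\beta)$ for the average of $\nabla g(\beta,\xi)$ over batch $k$, and $P_k$ for the Euclidean projection onto $\{z:|z|_r\le\lambda_k\}$. Start from $\beta_0$, which is $0$ by default, and $v_0=\bar g_0(\beta_0)$. Iterate
$$
u_k=v_k-P_k(v_k),\qquad\beta_{k+1}=\beta_k-\alpha u_k,\qquad v_{k+1}=v_k+\bar g_{k+1}(\beta_{k+1})-\bar g_{k+1}(\beta_k), \tag{5}
$$
and return $\hat\beta=\beta_T$.

For $r=\infty$, the vector $u_k$ is the coordinatewise soft-thresholding of $v_k$. The method makes one pass, evaluates at most two gradients per sample, and stores $O(d)$ numbers.

**Proposition 1** (Small gradients). *Suppose that Assumptions 1–3 hold and $|\beta_0-\beta^*|_2\le R\le1$. For $\delta\in(0,1)$, put $q=\min\{r,2+\log d\}+\log(1/\delta)$ and assume $n\ge\max\{q,4\kappa\}$. Take $\lambda=C_0\kappa^3\sigma d^{1/r}\sqrt{q/n}$, where $C_0$ is a sufficiently large universal constant. Then, with probability at least $1-\delta$,*
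$$
|\nabla G(\hat\beta)|_r\le3\lambda,\qquad|\nabla G(\hat\beta)|_2\le3\kappa^2R .
$$

Taking $r=\infty$ and using (4) gives, for $\kappa>2$ and with probability at least $1-\delta$,
$$
|\hat\beta-\beta^*|_\infty\lesssim\Big(\frac{\log(ed/\delta)}{n}\Big)^{\theta/2}. \tag{6}
$$

## 4 Minimax Rates

### 4.1 General Objectives

Let $\mathcal R_s$ be the infimum of all $\varepsilon$ for which some estimator satisfies $\mathbb P(|\hat\beta-\beta^*|_s>\varepsilon)\le1/10$ for every pair $(g,\Pi)$ obeying Assumptions 1–3. The estimator may depend arbitrarily on $g$ and $\xi_1,\dots,\xi_n$. Put
$$
\Lambda=\log\Big(e+\frac dn\Big),\qquad m=\min\Big\{d,\frac n\Lambda\Big\},\qquad\psi_s=\min\Big\{1,\sqrt{\frac dn}\Big\}\,m^{1/s-1/2}.
$$
For finite $s$, $\psi_s$ is the $\ell^s$ minimax rate for a Gaussian mean in the Euclidean unit ball. It has order $d^{1/s}/\sqrt n$ when $d\le n$, and $(\Lambda/n)^{1/2-1/s}$ when $d\ge n$.

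**Theorem 3** (Minimax rates). *Let $s\in[2,\infty]$ and $n\ge C\log(ed)$.*

*(i) If $\kappa>2$, then*
$$
\mathcal R_s\asymp
\begin{cases}
\psi_s,&2\le s<s_*,\\
\psi_{s_*}\,\{\log(em)\}^{1/s_*},&s=s_*,\\
\psi_{s_*},&s_*<s\le\infty.
\end{cases}
$$
*One run of (5) with $r=2s_*+\Lambda$ attains all of these rates.*

*(ii) If $\kappa\le2$, then $\mathcal R_s\asymp\psi_s$ for every finite $s$. If $\kappa<2$, then also $\mathcal R_\infty\asymp\sqrt{\log(ed)/n}$. These rates are attained by (5) with a suitable $r$.*

The case $s=\infty$ gives the rates in the abstract. Even for $d\le n$, the max-norm error is polynomial in $d$ as soon as $\kappa>2$. On the other hand, for every fixed $\kappa$, all coordinates can be estimated consistently whenever $\log d=o(n)$.

### 4.2 Dense Linear Regression

Let $\xi=(X,Y)$ with $X\sim N(0,\Sigma)$ and $Y=X^\top\beta^*+\epsilon$. The error $\epsilon$ is independent of $X$ and centered Gaussian with variance at most one. Suppose that $\Sigma\in\mathcal H_\kappa$ is unknown and $|\beta^*|_2\le1$. The least-squares loss then satisfies Assumptions 1–3 with $\sigma=4\kappa$, by the Cauchy–Schwarz inequality and the bound $\|N(0,1)\|_{2q}\le\sqrt{2q}$.

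**Theorem 4** (Regression). *Let $d\ge n^3$ and $n\ge C\log(ed)$. Restricted to this model,*
$$
\mathcal R_\infty\asymp\Big(\frac{\log d}{n}\Big)^{\theta/2}\ \text{ if }\kappa>2,\qquad\mathcal R_\infty\asymp\sqrt{\frac{\log d}{n}}\ \text{ if }\kappa<2 .
$$

For $\kappa>2$, accuracy $\varepsilon$ therefore costs $n\asymp\varepsilon^{-2/\theta}\log d$ samples in this regime, where $2/\theta\approx1.325\sqrt\kappa$ for large $\kappa$.

Suppose in addition that $\min_i(\Sigma_{ii}-\sum_{j\ne i}|\Sigma_{ij}|)\ge\mu>0$, as in the regression example of Li et al. (2025). Then $|x|_\infty\le|\Sigma x|_\infty/\mu$. For any $\kappa$, Proposition 1 gives max-norm error of order $\mu^{-1}\sqrt{\log(d)/n}$ from $n\gtrsim\log d$ samples.

Ordinary SGD does not have this property. Take $\Sigma=I$, $\beta^*=1_{\{1\}}$, $\epsilon=0$ and $\beta_0=0$. Computing the mean and the Euclidean second moment of the $n$-th iterate gives
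$$
\mathbb E|\beta_n-\beta^*|_\infty^2\ge\max\big\{(1-\alpha)^{2n},\ d^{-1}(1-2\alpha+(d+2)\alpha^2)^n\big\}.
$$
For $d\ge n^3$ and $n\ge64$, this is at least $1/4$ for every $\alpha>0$. Indeed, the first term suffices if $\alpha\le1/(2n)$, and the second suffices otherwise.

### 4.3 Sparse Minimizers

**Theorem 5** (Sparse estimation without incoherence). *Let $\kappa>2$, $1\le p\le\sqrt d$ and $n\ge Cp\log(ed)$. Restricted to problems satisfying Assumptions 1–3 whose minimizer has at most $p$ nonzero entries,*
$$
\mathcal R_\infty\asymp p^{1/s_*}\sqrt{\frac{\log(ed)}{n}} .
$$

As $\kappa$ grows from $2$ to $\infty$, the exponent $1/s_*$ grows from $0$ to $1/2$. The rate thus moves from the one known under incoherence to the one implied by the Euclidean error bound.

## 5 Proof Sketches

### 5.1 Upper Bounds

Write $H=I+B$ with $B\succeq0$. The form $\langle x^{\langle s-1\rangle},Bx\rangle$ differs from a nonnegative quadratic form by a sum over pairs of coordinates. A two-point inequality bounds this sum using only the row sums of $B$, which proves the lower estimate in Theorem 1. At $s=s_*$ the main terms cancel. Truncating the test vector at a level $\tau$ leaves a positive remainder, and this controls the number of coordinates above $2\tau$.

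For the algorithm, the thresholds grow just fast enough to absorb each new batch of noise. The Euclidean distance from $v_k$ to the threshold ball then contracts as in noiseless gradient descent. Theorem 2 converts the resulting gradient bounds into estimation bounds.

### 5.2 Lower Bounds

The extremal Hessian links blocks of geometrically increasing size in a chain. Shifting the gradient by $h$ on each of the $N$ coordinates of the last block moves the first block of the minimizer by about $hN^{1/s_*}$. We make this shift depend on a support set that the data cannot identify. The difficulty is to do so without increasing $\kappa$. Euclidean bump functions have Hessians with large row sums, so we build bumps from a smoothed average of the $N$ largest coordinates.

## 6 Conclusions and Discussion

For smooth strongly convex objectives, the max-norm condition number determines the exponent of the statistical rate. Diagonal dominance is not needed for consistency with $d\gg n$, and neither is sparsity. The loss of accuracy without them is described exactly by (2).

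Several limits of these results should be noted. We have not determined the exact rate at $\kappa=2$, $s=\infty$, or optimized the dependence of the constants on $\kappa$. Our noise is sub-exponential, whereas Li et al. (2025) allow finitely many moments. Finally, our lower bound for $d<n^3$ uses non-quadratic objectives, and smoother subclasses can have faster rates in lower dimensions.

## 7 Technical Appendices and Supplementary Material

### 7.1 Some Useful Lemmas

**Lemma 1** (Secant matrices). *Under Assumptions 1 and 2, for any $\beta,\beta'$ there is $H\in\mathcal H_\kappa$ with $\nabla G(\beta)-\nabla G(\beta')=H(\beta-\beta')$. Every $H\in\mathcal H_\kappa$ satisfies $H\preceq\kappa I$.*

*Proof.* Mollification preserves both gradient inequalities, so the Hessians of a mollified objective lie in $\mathcal H_\kappa$. This set is convex and compact. Average these Hessians along the segment from $\beta'$ to $\beta$, and pass to a subsequential limit. The last claim holds because the spectral radius is at most $\|H\|_\infty$. ∎

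**Lemma 2** (Truncated test vectors). *Let $H=I+B\in\mathcal H_\kappa$, $2<s<\infty$, $\gamma=\gamma(1-2/s)$ and $\tau>0$. For $x\in\mathbb R^d$, put*
$$
U_i=\min\{|x_i|,\tau\},\quad z_i=(|x_i|-\tau)_+,\quad\phi_i=x_iU_i^{s-2},\quad\tilde x_i=x_iU_i^{s/2-1},
$$
*and $\mathcal E=\frac12\sum_{i,j}|B_{ij}|(z_i-z_j)^2$. Then*
$$
\langle\phi,Hx\rangle\ge\mu_s|\tilde x|_2^2+\gamma^2\tau^{s-2}\mathcal E .
$$

*Proof.* Let $t=1-2/s$. For every real $y$, the definition of $\gamma$ gives
$$0\le\cosh(2ty)-1\le\gamma^2(\cosh 2y+1).$$
Hence $|\cosh(2ty)-1-\gamma^2|\le\gamma^2\cosh2y$. Substitute $e^{2y}=(U/V)^{s/2}$ and multiply by $2(UV)^{s/2}$. This gives, for $U,V>0$ and then by continuity for $U,V\ge0$,
$$
UV\,\big|U^{s-2}+V^{s-2}-2(1+\gamma^2)(UV)^{s/2-1}\big|\le\gamma^2(U^s+V^s). \tag{7}
$$

We have $B\succeq0$. Since $H_{ii}\ge1$, we also have $\|B\|_\infty\le\kappa-1$. By symmetry of $B$,
$$
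\langle\phi,Hx\rangle=|\tilde x|_2^2+(1+\gamma^2)\langle\tilde x,B\tilde x\rangle+\frac12\sum_{i,j}B_{ij}x_ix_j\big[U_i^{s-2}+U_j^{s-2}-2(1+\gamma^2)(U_iU_j)^{s/2-1}\big].
$$
Put $t_i=1+z_i/\tau$, so that $|x_i|=t_iU_i$ and $\tilde x_i^2=t_i^2U_i^s$. Dropping the second term and using (7) yields
$$
\langle\phi,Hx\rangle\ge|\tilde x|_2^2-\frac{\gamma^2}{2}\sum_{i,j}|B_{ij}|\,t_it_j(U_i^s+U_j^s).
$$
Moreover,
$$
t_it_j(U_i^s+U_j^s)=\tilde x_i^2+\tilde x_j^2-(t_i-t_j)(t_iU_i^s-t_jU_j^s).
$$
If $t_i>t_j$, then $U_i=\tau\ge U_j$. So the last product is always at least $\tau^s(t_i-t_j)^2=\tau^{s-2}(z_i-z_j)^2$. The claim follows from
$$\tfrac12\sum_{i,j}|B_{ij}|(\tilde x_i^2+\tilde x_j^2)\le(\kappa-1)|\tilde x|_2^2.\qquad∎$$

**The chain matrix.** Fix $\kappa>1$ and $y>0$, and set
$$
Q=e^{2y},\qquad b=\frac{\kappa-1}{4\cosh^2y}=\frac{\kappa-1}{2+Q+Q^{-1}},\qquad a_i=\Big\lceil Q^i+\frac{2}{Q+Q^{-1}-2}\Big\rceil .
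$$
The integers $a_i$ are nondecreasing, and $a_i\asymp Q^i$ for $i\ge0$. The added constant absorbs the rounding, so that
$$
a_{i-1}+a_{i+1}\le(Q+Q^{-1})a_i. \tag{8}
$$
For $K\ge1$, take disjoint blocks $A_0,\dots,A_K\subset\{1,\dots,d\}$ with $|A_i|=a_i^2$. Let $A_*$ be the set of remaining coordinates. Put $N=a_K^2$, $J=A_K\cup A_*$ and $f_i=1_{A_i}/a_i$. With $I_J$ the coordinate projection onto $J$, define
$$
H^\circ=I+b\sum_{i=0}^{K-1}(f_i-f_{i+1})(f_i-f_{i+1})^\top+bI_J .
$$
On the span of the orthonormal vectors $f_i$, this matrix acts by
$$
H^\circ\sum_{i=0}^Kx_if_i=\sum_{i=0}^K\big[x_i+b(2x_i-x_{i-1}-x_{i+1})\big]f_i,\qquad x_{-1}:=x_0,\quad x_{K+1}:=0. \tag{9}
$$

**Lemma 3** (Properties of the chain).

*(i) We have $H^\circ\in\mathcal H_\kappa$. The same holds for $H^\circ+\Delta$ whenever $\Delta$ is symmetric, is supported on $J\times J$, and satisfies $\|\Delta\|_\infty\le b$.*

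*(ii) Let $\kappa>2$, let $y$ attain the supremum defining $\gamma(\theta)$, and put $w=(H^\circ)^{-1}1_{A_K}$. Then $w$ vanishes on $A_*$, its entries on $A_K$ lie in $(0,1]$, and*
$$
|w|_2\le\sqrt N,\qquad|w|_\infty\gtrsim N^{1/s_*},\qquad|w|_{s_*}\gtrsim(KN)^{1/s_*}.
$$

*Proof.* (i) By (8), a row in $A_i$ with $i<K$ has absolute sum at most $1+b\{2+(a_{i-1}+a_{i+1})/a_i\}\le\kappa$. A row in $J$ has absolute sum at most $1+3b\le\kappa-b$. Finally, $H^\circ\succeq I+bI_J$ and $\Delta\succeq-bI_J$.

(ii) By (2), $4b\sinh^2(\theta y)=1$. The sequence $c_i=\cosh((2i+1)\theta y)$ therefore satisfies $c_i+b(2c_i-c_{i-1}-c_{i+1})=0$, and $c_{-1}=c_0$. By (9),
$$H^\circ\sum_{i=0}^Kc_if_i=bc_{K+1}f_K.$$
So $w$ vanishes on $A_*$, and on $A_i$ it equals
$$
\frac{a_Kc_i}{b\,a_ic_{K+1}}\asymp Q^{(1-\theta)(K-i)}\asymp\Big(\frac N{|A_i|}\Big)^{1/s_*}.
$$
This gives both lower bounds. The value on $A_K$ is $\langle f_K,(H^\circ)^{-1}f_K\rangle$, so the remaining claims follow from $H^\circ\succeq I$. ∎

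### 7.2 Proofs for Section 2

*Proof of Theorem 1.* The cases $s=2$ and $\kappa=1$ are immediate. Otherwise, Lemma 2 with $\tau=|x|_\infty$ shows that the infimum is at least $\mu_s$. Lemma 1 transfers this inequality to $G$.

For sharpness, let $t=1-2/s$. Build the chain with the $y$ that attains $\gamma(t)$, and take $x=\sum_{i=0}^KQ^{ti}f_i$. By (9), on the blocks $A_1,\dots,A_{K-1}$,
$$H^\circ x=\{1-4b\sinh^2(ty)\}x=\mu_sx.$$
On $A_0$ and $A_K$, the vector $H^\circ x$ is a bounded multiple of $x$. Each block contributes $a_i^{2-s}Q^{sti}\asymp1$ to $|x|_s^s$. The ratio in the theorem therefore tends to $\mu_s$ as $K\to\infty$. ∎

*Proof of Theorem 2.* Assume $x\neq0$. Write $s=s_*$ and $\Gamma=\sum_i|v_i||x_i|^{s-1}$, and use the notation of Lemma 2. Since $\mu_s=0$ and $\gamma^2=1/(\kappa-1)$, that lemma gives
$$
\tau^{s-2}\mathcal E\le(\kappa-1)\Gamma. \tag{10}
$$

We next use a Caccioppoli-type argument. Let $\eta_i=z_i/|x_i|$, with $\eta_i=0$ if $x_i=0$. We claim that
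$$|x_ix_j|(\eta_i-\eta_j)^2\le(z_i-z_j)^2.$$
If $|x_i|,|x_j|>\tau$, the left side is $\tau^2(z_i-z_j)^2/|x_ix_j|$. If $|x_j|\le\tau<|x_i|$, it is $z_i^2|x_j|/|x_i|$. If both are at most $\tau$, it vanishes. This proves the claim. With products taken entrywise, it follows that
$$
\langle\eta^2x,Hx\rangle=|z|_2^2+\langle\eta x,B\,\eta x\rangle+\frac12\sum_{i,j}B_{ij}x_ix_j(\eta_i-\eta_j)^2\ge|z|_2^2-\mathcal E .
$$
The left side is at most $\sum_{|x_i|>\tau}|x_iv_i|\le\tau^{2-s}\Gamma$. Together with (10), this gives
$$\tau^{s-2}|z|_2^2\le\kappa\Gamma\qquad\text{for every }\tau>0.$$

Let $W=\max_jj^{1/s}x_{(j)}$ be attained at $j_0$, and choose $\tau=x_{(j_0)}/2$. At least $j_0$ entries of $z$ are at least $\tau$. By the rearrangement inequality,
$$
2^{-s}W^s=j_0\tau^s\le\kappa\Gamma\le\kappa W^{s-1}\sum_jj^{1/s-1}v_{(j)},
$$
which is (3).

To obtain (4), insert $v_{(j)}\le\min\{|v|_\infty,j^{-1/2}|v|_2\}$ and split the sum at $j=|v|_2^2/|v|_\infty^2$. For optimality, take $x=w$ from Lemma 3. Then $|v|_\infty=1$ and $|v|_2=\sqrt N$, while $|x|_\infty\gtrsim N^{(1-\theta)/2}$. ∎

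### 7.3 Proofs for Section 3

*Proof of Proposition 1.* Put $e_k=v_k-\nabla G(\beta_k)$, $e_{-1}=0$ and $\lambda_{-1}=0$. Let $E_k$ be the event that
$$
|e_j-e_{j-1}|_r\le\lambda_j-\lambda_{j-1}\quad\text{for all }0\le j\le k .
$$

*Step 1: contraction.* We show that $|u_k|_2\le\kappa R\rho^k$ on $E_k$. Note that $|u_k|_2$ is the Euclidean distance from $v_k$ to $\{z:|z|_r\le\lambda_k\}$. For $k=0$, this ball contains $e_0$, so $|u_0|_2\le|\nabla G(\beta_0)|_2\le\kappa R$.

For the induction step, Lemma 1 gives $H\in\mathcal H_\kappa$ with
$$
v_{k+1}=v_k-\alpha Hu_k+e_{k+1}-e_k=\big[P_k(v_k)+e_{k+1}-e_k\big]+(I-\alpha H)u_k .
$$
On $E_{k+1}$, the bracket has $\ell^r$-norm at most $\lambda_{k+1}$. Therefore
$$|u_{k+1}|_2\le|(I-\alpha H)u_k|_2\le\rho|u_k|_2.$$

*Step 2: probability of $E_T$.* Condition on the batches before batch $k$, and suppose that $E_{k-1}$ holds. For $k\ge1$, Step 1 gives $|\beta_k-\beta_{k-1}|_2\le\rho^{k-1}\le3\rho^k$. By Assumption 3, $e_k-e_{k-1}$ is then an average of $n_k$ i.i.d. centered vectors whose coordinates have $L^t$-norm at most $3\sigma\rho^kt$ for all $t\ge1$. The same is true for $k=0$.

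By the moment form of Bernstein's inequality, each coordinate of this average has $L^t$-norm at most a universal multiple of $\sigma\rho^k(\sqrt{t/n_k}+t/n_k)$.

Let $\bar r=\min\{r,2+\log d\}$, so that $|\cdot|_r\le|\cdot|_{\bar r}$ and $d^{1/\bar r}\le e\,d^{1/r}$. Take $t=q+k+1\ge\bar r$. Minkowski's and Markov's inequalities show that, except with conditional probability $e^{-t}\le\delta e^{-k-1}$,
$$
|e_k-e_{k-1}|_r\le C'\sigma\rho^kd^{1/r}\Big(\sqrt{\frac t{n_k}}+\frac t{n_k}\Big)\le C''\kappa^2\sigma\rho^{k/4}d^{1/r}\sqrt{\frac qn}.
$$
Here $C'$ and $C''$ are universal. The second inequality uses $n_k\ge n\rho^{k/2}/(8\kappa)$, $t\le(k+2)q$, $q\le n$ and $(k+2)\rho^{k/4}\le4\kappa$.

Since $\lambda_k-\lambda_{k-1}\ge\lambda\rho^{k/4}/(8\kappa)$, a union bound gives $\mathbb P(E_T)\ge1-\delta$ for $C_0\ge8C''$.

*Step 3: conclusion.* On $E_T$,
$$
|\nabla G(\beta_T)|_r\le|P_T(v_T)|_r+|e_T|_r+|u_T|_2\le2\lambda+\kappa\rho^T .
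$$
Because $n_{T+1}=0$, we have $\kappa\rho^T\le4e\kappa^2/n\le\lambda$ for $C_0\ge4e$. Also,
$$|\beta_T-\beta^*|_2\le R+\sum_kR\rho^k\le3\kappa R.$$
The Euclidean gradient bound now follows from Lemma 1. ∎

### 7.4 Proofs for Section 4: Upper Bounds

Put $x=\hat\beta-\beta^*$ and $v=\nabla G(\hat\beta)$. By Lemma 1, $v=Hx$ for some $H\in\mathcal H_\kappa$. We work on the event of Proposition 1 with $\delta=1/20$.

*Upper bounds in Theorems 3 and 4.* Take $r=2s_*+\Lambda$ if $\kappa>2$, and $r=s+\Lambda$ if $\kappa\le2$ and $s<\infty$. Then
$$|v|_r\lesssim d^{1/r}\sqrt{\Lambda/n},\qquad|v|_2\lesssim1.$$

If $d\le n$, then $\Lambda\asymp1$ and $m\asymp d$, and Hölder's inequality gives $|v|_2\lesssim\sqrt{d/n}$. If $d>n$, then $m=n/\Lambda$ and $d/m\le\Lambda e^\Lambda\le e^{2r}$. In both cases, $|v|_2\lesssim\psi_2$ and $|v|_r\lesssim\psi_r$. By interpolation,
$$
|v|_t\lesssim\psi_t\quad\text{for all }t\in[2,r]. \tag{11}
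$$

Suppose that $\kappa>2$ and $s<s_*$, or that $\kappa\le2$ and $s<\infty$. Then $\mu_s>0$. Theorem 1 and Hölder's inequality give $|x|_s\le|v|_s/\mu_s\lesssim\psi_s$.

Next let $\kappa>2$ and $s\ge s_*$. By (11), $v_{(j)}\lesssim\psi_tj^{-1/t}$. In (3), use this with $t=2s_*$ for $j\le m$ and with $t=2$ for $j>m$. The result is
$$
\max_jj^{1/s_*}x_{(j)}\lesssim\psi_{2s_*}m^{1/(2s_*)}+\psi_2m^{1/s_*-1/2}=2\psi_{s_*}.
$$
Hence $|x|_s\lesssim\psi_{s_*}$ for every $s>s_*$.

For $s=s_*$, the indices $j\le m$ contribute at most $C\psi_{s_*}^{s_*}\log(em)$ to $|x|_{s_*}^{s_*}$. Since $x_{(j)}\le j^{-1/2}|x|_2\lesssim\psi_2j^{-1/2}$, the other indices contribute at most $C\psi_{s_*}^{s_*}$.

Finally, let $\kappa<2$ and $s=\infty$. Since $\|H-I\|_\infty\le\kappa-1$, we have $|x|_\infty\le|v|_\infty/(2-\kappa)$. Proposition 1 with $r=\infty$ gives the stated rate. This bound and (6) are also the upper bounds in Theorem 4. ∎

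*Upper bound in Theorem 5.* On the first half of the data we compute a warm start by a multistage thresholding scheme, in the spirit of Agarwal et al. (2012). Put $R_k=(1-1/(2\kappa))^k$ and $\tau_k=R_k/(4\sqrt p)$. Starting from $\beta_0=0$, obtain $\beta_{k+1}$ by soft-thresholding $\beta_k-\alpha\bar g_k(\beta_k)$ at level $\alpha\tau_k$.

Suppose that $|\beta_k-\beta^*|_2\le R_k$ and that the batch gradient has max-norm error at most $\tau_k$. Let $z=\beta_k-\alpha\nabla G(\beta_k)$. Off the support of $\beta^*$, we have $|\beta_{k+1,j}|\le|z_j|$. On the support, $|\beta_{k+1,j}-z_j|\le2\alpha\tau_k$. Thus
$$
|\beta_{k+1}-\beta^*|_2\le(1-1/\kappa)R_k+2\alpha\tau_k\sqrt p=R_{k+1}.
$$

Run $L$ such steps with batch sizes $\lceil Cp\{\log(ed)+L-k\}/R_k^2\rceil$. By Bernstein's inequality, step $k$ fails with conditional probability at most $2^{k-L}/20$. The total sample size is at most $C'p\log(ed)/R_L^2$. Take the largest $L$ for which this bound is at most $n/2$. Then $R_L\lesssim\sqrt{p\log(ed)/n}$.

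Now run (5) from $\beta_L$ on the second half, with $r=\infty$. With overall probability at least $9/10$,
$$|v|_\infty\lesssim\sqrt{\log(ed)/n},\qquad|v|_2\lesssim\sqrt{p\log(ed)/n}.$$
Inequality (4) finishes the proof. ∎

### 7.5 Proofs for Section 4: Lower Bounds

We use two standard facts.

*Packing* (Massart, 2007, Lemma 4.10). A set of size $D\ge4N$ has subsets $S_1,\dots,S_M$ of size $N$ such that $|S_i\triangle S_j|\ge N/2$ for $i\ne j$, and $\log M\ge(N/5)\log(D/N)$.

*Fano's inequality.* Let $i$ be uniform on $\{1,\dots,M\}$, let the data have law $\mathbb P_i$, and let $\pi$ be the posterior distribution of $i$. For any reference law $\mathbb P_0$,
$$
\mathbb E\max_i\pi_i\le\frac{\max_i\mathrm{KL}(\mathbb P_i\|\mathbb P_0)+\log2}{\log M}. \tag{12}
$$

**Lemma 4** (Bumps that are smooth in the max-norm). *Let $S_1,\dots,S_M\subset A_*$ be a packing as above, with $N=|A_K|$, and let $\omega\in\{\pm1\}^M$. There is a function $F_\omega:\mathbb R^J\to\mathbb R$ whose gradient is $C_2$-Lipschitz in the max-norm, with $C_2$ universal, and such that*
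$$
\nabla F_\omega(z)=\omega_i1_{A_K}\quad\text{whenever }|z-1_{S_i}|_\infty\le1/20 .
$$

*Proof.* Let $\mathcal V=\{\nu:|\nu|_\infty\le1/N,\ |\nu|_1\le1\}$. The norm $[z]=\max_{\nu\in\mathcal V}\langle\nu,z\rangle$ is the average of the $N$ largest absolute entries of $z$. Define
$$
\Phi(z)=\max_{\nu\in\mathcal V}\Big\{\langle\nu,z\rangle-\frac N{40}|\nu|_2^2\Big\}.
$$
Then $[z]-1/40\le\Phi(z)\le[z]\le|z|_\infty$, and $\Phi$ is $1$-Lipschitz in the max-norm. Its gradient is the unique maximizer,
$$
\partial_j\Phi(z)=N^{-1}\operatorname{sign}(z_j)\min\{1,\,20(|z_j|-t(z))_+\},
$$
where $t(z)$ is the smallest $t\ge0$ for which this vector has $\ell^1$-norm at most one. By monotonicity, $|t(z)-t(z')|\le|z-z'|_\infty$. So, in the max-norm, $\nabla\Phi$ is bounded by $1/N$ and is $(40/N)$-Lipschitz.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/10]$ and $0$ on $[1/5,\infty)$. Set
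$$
F_\omega(z)=\sum_{i=1}^M\omega_i\,\chi\big(\Phi(z-1_{S_i})\big)\,\langle1_{A_K},z\rangle .
$$
The closed support of the $i$-th term lies in the open set $O_i=\{z:[z-1_{S_i}]<1/4\}$. These sets are disjoint, because $[1_{S_i}-1_{S_j}]\ge1/2$.

On $O_i$ we have $|\langle1_{A_K},z\rangle|=|\langle1_{A_K},z-1_{S_i}\rangle|\le N/4$. There, with $\Phi$ evaluated at $z-1_{S_i}$,
$$
\omega_i\nabla F_\omega(z)=\chi'(\Phi)\,\langle1_{A_K},z\rangle\,\nabla\Phi+\chi(\Phi)\,1_{A_K}.
$$
The three factors of the first term have bounds and Lipschitz constants of order $1$, $N$ and $1/N$, respectively. The second term has a Lipschitz constant of order $1$. Thus $\nabla F_\omega$ is locally Lipschitz with a universal constant, and hence globally so. The last claim holds because $\chi$ equals $1$ on $(-\infty,1/10]$. ∎

For $\kappa>2$, we use the chain of Lemma 3(ii). Fix $C_1\ge8$ such that $\sum_{i=0}^Ka_i^2\le C_1a_K^2/2$ for all $K$. Put
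$$
h_N=\min\Big\{N^{-1/2},\sqrt{\log(ed/N)/n}\Big\}.
$$

**Lemma 5** (Hard instances). *Let $d$ exceed a sufficiently large constant.*

*(i) For $\kappa\ge1$ and $1\le N\le d/4$, we have $\mathcal R_s\gtrsim h_NN^{1/s}$. This holds even for $N$-sparse minimizers.*

*(ii) For $\kappa>2$, $K\ge1$ and $N=a_K^2\le d/C_1$, we have*
$$\mathcal R_\infty\gtrsim h_NN^{1/s_*},\qquad\mathcal R_{s_*}\gtrsim h_N(KN)^{1/s_*}.$$
*This holds even for $C_1N$-sparse minimizers.*

*Proof.* Let $h=c_0h_N$, where $c_0\le1/2$ is a small constant depending on $\kappa$.

(i) Take a packing of $\{1,\dots,d\}$. Let $g(\beta,\xi)=|\beta|_2^2/2-\langle\xi,\beta\rangle$ and $\xi\sim N(h1_{S_i},I)$. The minimizers $h1_{S_i}$ are separated by $h(N/2)^{1/s}$ in $\ell^s$. The divergence of the sample from the centered Gaussian law is $nh^2N/2$. For small $c_0$ and large $d$, the right side of (12) is at most $1/4$, which proves the claim.

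(ii) Since $|A_*|\ge d/2\ge4N$, we may take a packing of $A_*$. Put $\varepsilon=\min\{b/C_2,1/20\}$, and consider
$$
g_\omega(\beta,\xi)=\tfrac12\beta^\top H^\circ\beta+\varepsilon h^2F_\omega(\beta_J/h)-\langle\xi,\beta\rangle,\qquad\xi\sim N\big((1+b)h1_{S_i},I\big).
$$
The middle term depends only on $\beta_J$, and its gradient is $b$-Lipschitz in the max-norm. Apply Lemma 3(i) to the Hessians of its mollifications. This shows that the gradient inequalities of Assumptions 1 and 2 hold. The noise is additive and standard Gaussian, so Assumption 3 holds as well.

We claim that the minimizer is
$$
\beta^*=h1_{S_i}-\varepsilon h\,\omega_iw .
$$
By Lemma 3(ii), $|\beta^*_J/h-1_{S_i}|_\infty\le\varepsilon$. By Lemma 4, the population gradient at this point is
$$H^\circ\beta^*+\varepsilon h\omega_i1_{A_K}-(1+b)h1_{S_i}=0,$$
as claimed. Also, $|\beta^*|_2\le2h\sqrt N\le1$, and $\beta^*$ has at most $C_1N$ nonzero entries.

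Draw $i$ and $\omega$ independently and uniformly, and reveal $\omega$ to the estimator. The data are independent of $\omega$, so the posterior $\pi$ of $i$ does not depend on $\omega$. As in part (i), inequality (12) gives $\mathbb E\max_j\pi_j\le1/4$. Any guess of the sign $\omega_i$ is therefore correct with probability at most
$$
\frac12+\frac12\,\mathbb E\Big|\sum_j\pi_j\omega_j\Big|\le\frac12+\frac12\Big(\mathbb E\sum_j\pi_j^2\Big)^{1/2}\le\frac34 .
$$

Outside $A_*$, the minimizer equals $-\varepsilon h\omega_iw$. An estimate with $\ell^s$ error below $\varepsilon h|w|_s$ thus determines $\omega_i$. So, for some pair $(\omega,i)$, the error is at least $\varepsilon h|w|_s$ with probability at least $1/4$. Lemma 3(ii) completes the proof. ∎

*Lower bounds in Theorems 3 and 5.* If $d$ is bounded, all the stated rates have order $n^{-1/2}$. They then follow from testing two Gaussian means. So let $d$ be large.

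For $N\le m$ with $N\asymp m$, we have $h_N\gtrsim\min\{1,\sqrt{d/n}\}\,m^{-1/2}$. This is immediate for $d\le n$. For $d>n$, it follows from $\log(ed/N)\ge\log(ed/n)\gtrsim\Lambda$.

Lemma 5(i) with $N=\lceil m/8\rceil$ now gives $\mathcal R_s\gtrsim\psi_s$. With $N=1$ it gives $\mathcal R_\infty\gtrsim\sqrt{\log(ed)/n}$.

Let $\kappa>2$ and $s\ge s_*$. If $m\ge C_1a_1^2$, take the largest $K$ with $C_1a_K^2\le m$. Then $N\asymp m$ and $K\asymp\log(em)$. Lemma 5(ii) and the inequality $\mathcal R_s\ge\mathcal R_\infty$ give the remaining bounds of Theorem 3. If $m<C_1a_1^2$, these bounds have the same order as $\psi_s$ and are already proved.

For Theorem 5, take the largest $K\ge1$ with $C_1a_K^2\le p$. Then $N\asymp p$ and $h_N\asymp\sqrt{\log(ed)/n}$, so Lemma 5(ii) applies. If no such $K$ exists, then $p$ is bounded, and Lemma 5(i) with $N=1$ suffices. ∎

*Lower bound in Theorem 4.* For $\kappa<2$, take $\Sigma=I$, unit error variance, and $\beta^*=c_0\sqrt{\log(d)/n}\,1_{\{j\}}$ for $j=1,\dots,d$. The claim follows from (12).

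For $\kappa>2$, choose the smallest $K\ge1$ with $N=a_K^2\ge n/\log d$. Then $N\asymp n/\log d$. By enlarging the constant $C$ in the theorem, we may assume that $d$ is large and $|A_*|\ge d/2$.

*The hypotheses.* Under the null law $\mathbb P_0$, let $X\sim N(0,H^\circ)$ and $Y\sim N(0,1)$ be independent. Thus $\beta^*=0$.

Put $\varepsilon=\min\{b,1/4\}$. For $S\subset A_*$ of size $N$, put $f_S=1_S/\sqrt N$. Under $\mathbb P_S$, let $(X,Y)$ be centered Gaussian with
$$
\Sigma=H^\circ+\varepsilon(f_Kf_S^\top+f_Sf_K^\top),\qquad\operatorname{Cov}(X,Y)=\varepsilon f_S,\qquad\operatorname{Var}(Y)=1 .
$$
By Lemma 3(i), $\Sigma\in\mathcal H_\kappa$. The coefficient vector $\beta^*=\varepsilon\Sigma^{-1}f_S$ has Euclidean norm at most $\varepsilon$, and the error variance lies in $[1-\varepsilon^2,1]$. So $\mathbb P_S$ belongs to the model.

*Separation.* Let $t=\langle f_S,\beta^*\rangle$ and $\eta=\langle f_K,(H^\circ)^{-1}f_K\rangle\in(0,1]$. Outside $A_*$, the equation $\Sigma\beta^*=\varepsilon f_S$ gives $\beta^*=-\varepsilon tw/\sqrt N$. Its inner product with $f_S$ gives $(1+b-\varepsilon^2\eta)t=\varepsilon$. Therefore
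$$
|\beta^*|_\infty\ge\frac{\varepsilon^2}{1+b}\cdot\frac{|w|_\infty}{\sqrt N}\gtrsim N^{-\theta/2}\asymp\Big(\frac{\log d}{n}\Big)^{\theta/2}. \tag{13}
$$

*Indistinguishability.* Standardize $(X_{A_*^c},Y)$ and $X_{A_*}$ to vectors $V$ and $Z$. Each is standard Gaussian under all the hypotheses. Under $\mathbb P_S$, their cross-covariance is $\varrho\,uf_S^\top$. Here $u$ is a unit vector that does not depend on $S$, and
$$\varrho^2=\frac{\varepsilon^2(1+\eta)}{1+b}\le\frac18.$$

Let $\mathrm{He}_j$ denote the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation is
$$L_S=\sum_{j\ge0}\varrho^j\,\mathrm{He}_j(u^\top V)\,\mathrm{He}_j(f_S^\top Z).$$
Consequently,
$$
\mathbb E_0[L_SL_{S'}]=\big(1-\varrho^2|S\cap S'|/N\big)^{-1}\le\exp\big(|S\cap S'|/(4N)\big).
$$

Let $S,S'$ be independent uniform subsets of $A_*$ of size $N$. Hoeffding's (1963) comparison with sampling with replacement gives $\mathbb E\,a^{|S\cap S'|}\le\{1+(a-1)N/|A_*|\}^N$ for $a\ge1$. Since $n/N\le\log d$, the uniform mixture $\bar{\mathbb P}$ of the laws $\mathbb P_S^{\otimes n}$ satisfies
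$$
1+\chi^2\big(\bar{\mathbb P}\,\|\,\mathbb P_0^{\otimes n}\big)\le\mathbb E\,d^{|S\cap S'|/4}\le\exp\big(2N^2d^{-3/4}\big)\le2 .
$$
The last step uses $N\lesssim d^{1/3}$ and that $d$ is large.

The total variation distance is thus at most $1/2$. Under $\mathbb P_0$ or under some $\mathbb P_S$, every estimator has max-norm error at least half the separation in (13) with probability at least $1/4$. ∎
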